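# Sharp limitations on local optimization in random Clifford circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational quantum algorithm is hard to train when its cost barely responds to the gates being tuned. Zhang, Zhu, Liu and Wang measured this response by the variation range of the cost over all choices of an $m$-qubit gate. They showed that the range is exponentially small next to an $n$-qubit unitary 2-design, provided that $m/n$ is bounded by a constant smaller than $1/6$. In this work, we determine how far this limitation extends for Clifford circuits. Suppose the circuit on one side of the gate is a uniformly random Clifford unitary, independent of the other side. For every input state and observable, we prove that the expected range is at most $2.3\sqrt m\,2^{m-n/2}$ times the spectral width. For pure inputs, a precise form of this bound is attained by suitable observables, up to a factor $1+o(1)$ as $m\to\infty$. In the worst case the limitation therefore ends at $m=(n-\log_2 n)/2+O(1)$, with an explicit crossover function. The 2-design property alone cannot give this result. Using Kakeya sets, we construct independent exact 2-designs between which a gate on $n/3$ qubits reaches both ends of the spectrum of an explicit observable with high probability.

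---

Variational quantum algorithms (VQAs) tune the gates of a circuit to minimize the expectation of an observable [1]. Their best known obstacle is the barren plateau, where gradients at a random starting point are exponentially small in the number $n$ of qubits [2].

Zhang, Zhu, Liu and Wang [3] replaced the gradient by the largest change in cost that an arbitrary unitary on $m$ qubits can produce. If the circuit before or after this gate is a unitary 2-design, they bounded the expected change by $4\cdot2^{3m-n/2}$ times the spectral width of the observable. This raises the question of how large a gate must be before it can matter. Their estimate stops at $m=n/6$, whereas for Haar-random circuits a covering argument reaches almost $n/2$. Covering arguments require very strong tail bounds, which designs of low order do not supply [4].

The Clifford group is the natural test case. It is the standard exact design on qubits, and it can be sampled efficiently and implemented in linear depth [5]. However, it is not a 4-design [6], and its landscapes are heavy-tailed [7]. A Pauli observable has expectation $\pm1$ in a random stabilizer state with probability about $2^{-n}$, while a covering of the $m$-qubit unitaries has doubly exponential size in $m$. We know of no earlier bound on the variation range for Clifford circuits beyond those implied by their design property.

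In this work, we find the worst-case variation range for Clifford circuits, including its leading constant for large $m$. Despite the heavy tails, the critical gate size is only $\frac12\log_2 n$ qubits short of half the system. We then give a 2-design for which this conclusion fails.

The closest earlier results are classical. They concern the largest bucket of a random linear hash function [8–11] and Kakeya sets over finite fields [9,12]. From Jaber, Kumar and Zuckerman [10] we take the idea of exposing one generator at a time and tracking a potential that squares at each step. This method has older roots in coding theory; see [13]. Using the Golden–Thompson inequality to pass from scalars to matrices goes back to Ahlswede and Winter [14]. Our main new ingredient is an entropy-doubling inequality for noncommuting states. We apply it to the Choi state of the circuit, which lets us treat inputs with no stabilizer structure.

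## Results

**Limitations for Clifford circuits.** We use the setting of [3]. Fix a subsystem $A$ of $m\ge1$ qubits, with complement $B$. The circuit is $\mathbf U=V_2(U_A\otimes I_B)V_1$, and the cost is $C_{H,\rho}(\mathbf U)=\operatorname{tr}(H\mathbf U\rho\mathbf U^\dagger)$. The spectral width of the Hermitian operator $H$ is $w(H)=\lambda_{\max}(H)-\lambda_{\min}(H)$.

**Definition 1** ([3]). The variation range is
$$\Delta_{H,\rho}(V_1,V_2)=\max_{U_A}C_{H,\rho}(\mathbf U)-\min_{U_A}C_{H,\rho}(\mathbf U),$$
where $U_A$ runs over all unitaries on $A$.

Entropies are measured in bits. Let $h$ be the binary entropy, and put $\kappa(x)=1-h\big(\frac{1-x}2\big)$ for $x\in[0,1]$. Define $g(s)\in[0,1]$ by $\kappa(g(s))=\min\{s,1\}$. Then $g(s)\le\sqrt{2s\ln2}$, and the ratio of the two sides tends to one as $s\to0$.

**Theorem 1.** *Suppose $V_1$ and $V_2$ are independent, and at least one of them is uniform on the $n$-qubit Clifford group. For arbitrary $H$ and $\rho$,*
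$$\mathbb E[\Delta_{H,\rho}]\le\frac{w(H)\,g(s)}{1-4^{-m}},\qquad s=2m\,2^{2m-n}\,\|\rho\|_\infty .\tag{1}$$

We make three remarks. Firstly, (1) implies $\mathbb E[\Delta_{H,\rho}]\le2.3\sqrt m\,2^{m-n/2}w(H)$, which is below the bound of [3] for every $m$. For $\epsilon>0$ and $w(H)>0$, the proof also gives
$$\Pr[\Delta_{H,\rho}\ge\epsilon\,w(H)]\le3s/\epsilon^2 .\tag{2}$$

Secondly, for Haar-random $V_1$ the standard bound is $O(2^{m-n/2}w(H))$. Indeed, Lévy's lemma makes the cost difference between $U_A$ and $U_A'$ sub-Gaussian at scale $2^{-n/2}w(H)\|U_A-U_A'\|_\infty$. Dudley's integral over the $4^m$-dimensional unitary group then contributes $O(2^m)$. Theorem 1 loses only a factor $\sqrt m$ against this.

Thirdly, the usual trace-moment method does not reach (1). Let $\Pi$ project onto a stabilizer code with $2m$ logical qubits, and let $P=V_2^\dagger Z_1V_2$ for a uniform Clifford $V_2$. With probability about $2^{2m-n}$, the operator $\Pi P\Pi$ is unitary on the code, and otherwise it is zero. Hence $\mathbb E\operatorname{tr}(\Pi P\Pi)^{2t}\approx2^{4m-n}$ for every $t\ge1$, which is large beyond $m=n/4$.

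**Optimality of Theorem 1.** The factor $\sqrt m$, its coefficient and the function $g$ are all optimal.

**Theorem 2.** *Let $V_1,V_2$ be independent uniform Clifford unitaries, and let $\rho=|0^n\rangle\langle0^n|$. There is a diagonal $H$ with entries $\pm1$, depending only on $n$ and $m$, such that*
$$\mathbb E[\Delta_{H,\rho}]\ge(1-o(1))\,w(H)\,g\big(2m\,2^{2m-n}\big).\tag{3}$$
*Here $o(1)\to0$ as $m\to\infty$, uniformly in $n\ge m$.*

Fixing the best value of $V_2$ and absorbing it into $H$ shows that (1) is also optimal when only $V_1$ is random. Absorbing $V_1$ into $\rho$ does the same when only $V_2$ is random.

Theorems 1 and 2 locate the end of the limitation. Write $m=\frac12(n-\log_2n)+u$, and let $R$ be the supremum of $\mathbb E[\Delta_{H,\rho}]/w(H)$ over $\rho$ and non-scalar $H$. As $n\to\infty$:

- $R\to0$ if and only if $u\to-\infty$. If also $m\to\infty$, then $R=(2+o(1))\sqrt{m\ln2}\;2^{m-n/2}$.
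- For bounded $u$, $R=g(4^u)+o(1)$. This is about $0.29$ at $u=-2$ and $0.57$ at $u=-1$.
- For $u\ge0$, $R\to1$.

At $u=0$, the normalized range for Haar-random circuits is still $O(n^{-1/2})$.

**Failure for other 2-designs.** Let $n=3m$ and $q=2^m$. Regard the register as three qudits with basis $|x,y,z\rangle$, where $x,y,z\in\mathbb F_q$, and let $A$ be the first qudit. Let $\mathcal C_q$ be the group of Clifford unitaries whose action on Pauli labels lies in $\mathrm{Sp}(6,\mathbb F_q)$. Write $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ for the field trace.

**Proposition 3.** *The group $\mathcal C_q$ is an exact unitary 2-design. Let $V_1,V_2$ be independent and uniform on $\mathcal C_q$, let $\rho=|0^n\rangle\langle0^n|$, and let*
$$H|x,y,z\rangle=(-1)^{\operatorname{Tr}(xy+z)}|x,y,z\rangle .$$
*Then $\Delta_{H,\rho}=w(H)$ with probability at least $1-4\cdot2^{-n/3}$.*

With the full Clifford group in place of $\mathcal C_q$, the same task has expected range $O(\sqrt n\,2^{-n/6})$. Two ensembles with identical second moments can thus respond in opposite ways to local optimization.

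**The entropy bound and its implications.** Theorem 1 comes from a statement that involves no observable. Label the Hermitian Pauli strings $P_v$ by $v\in\mathcal P=\mathbb F_2^{2n}$. For a subspace $G\subseteq\mathcal P$ of dimension $k$, let $\mathcal A_G$ be the algebra spanned by $\{P_v:v\in G\}$. Put $p=1-2^{-k}$ if $k\ge1$ and the symplectic form is nondegenerate on $G$, and $p=1/4$ otherwise. A gate on $A$ corresponds to $k=2m$ and $p=1-4^{-m}$.

**Theorem 4.** *Let $V$ be a uniform Clifford unitary, and let $U_V\in\mathcal A_G$ be a unitary depending arbitrarily on $V$. Let $\sigma=\mathbb E[W\rho W^\dagger]$, where either $W=U_VV$ or $W=VU_V$. Then*
$$S\big(p\sigma+(1-p)I/2^n\big)\ge n-k\,2^{k-n}\|\rho\|_\infty .\tag{4}$$

Thus even an optimizer that knows $V$ leaves the averaged output close to maximally mixed, as long as $k2^{k-n}$ is small. Because $G$ is arbitrary, the theorem also covers the joint optimization of many gates.

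**Corollary 5.** *Consider $\mathbf U=K_LU_L\cdots K_1U_1K_0$ with Clifford unitaries $K_i$. Suppose $K_0$ or $K_L$ is uniform and independent of the others. Let each $U_i$ be a rotation about a fixed Pauli string ($k_i=1$) or an arbitrary gate on $m_i$ fixed qubits ($k_i=2m_i$), and put $k=\sum_ik_i$. The range of the cost over all $U_1,\dots,U_L$ jointly has expectation at most $4w(H)\,g(k2^{k-n})$.*

In particular, the normalized range still vanishes when $n-2\log_2 n$ rotation angles are tuned together.

**Application on representative VQAs.** For the variational quantum eigensolver with traceless $H$, under the hypothesis of Theorem 1, inequality (4) gives
$$(1-4^{-m})\,\mathbb E\Big[\min_{U_A}C_{H,\rho}\Big]\ge\min\{\operatorname{tr}(H\sigma'):S(\sigma')\ge n-s\}.$$
The right side is the lowest energy obtainable by removing $s$ bits of entropy from the infinite-temperature state.

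For the quantum autoencoder, $w(H)=1$ and the input is mixed. If $\|\rho\|_\infty=2^{-\nu}$, the range vanishes whenever $n+\nu-2m-\log_2n\to\infty$. The limitation can then extend to gates on more than half of the qubits.

## Discussion

We have determined the worst-case influence of one large gate next to a random Clifford circuit. The threshold is much larger than the design estimate of [3] suggests, and Proposition 3 shows that it depends on more than second moments.

The results have some restrictions. The Clifford unitary must be uniform on all $n$ qubits, and the support of the gate must be fixed in advance. The observable in Theorem 2 comes from a probabilistic argument and need not be local. Optimality of the leading constant is proved only for pure inputs and $m\to\infty$. We do not know whether the same threshold holds for linear-depth circuits with continuous random angles.

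## Methods

Here we outline the proofs. Complete arguments are in Supplementary Notes 2–4.

**Sketch of the proofs of Theorems 1 and 4.** Whatever $U_V$ is, the Choi state of $U_VV$ keeps $2n-k$ stabilizers of the Choi state of $V$. We reveal these in a random order. Apart from a loss recorded by $p$, each revealed stabilizer at least doubles the expected entropy deficit of the conditional state. At the end only $k$ logical qubits remain, so the initial deficit is at most $k2^{k-2n}$. Selecting one input costs a factor $2^n\|\rho\|_\infty$. Fano's inequality then converts the entropy bound into (1).

**Sketch of the proofs of Theorem 2 and Proposition 3.** The reachable outputs lie in a stabilizer code. Typically, this code has a basis supported on $4^m$ disjoint blocks of $2^{n-2m}$ strings each. The gate can essentially choose a block. For random signs on the diagonal of $H$, the best block has mean close to $g(2m2^{2m-n})$. For $\mathcal C_q$ the blocks are parallel lines in $\mathbb F_q^3$, and both level sets of $\operatorname{Tr}(xy+z)$ contain a line in almost every direction.

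---

# Supplementary Information

## Supplementary Note 1: Preliminaries

The symplectic form on labels is defined by $P_uP_v=(-1)^{[u,v]}P_vP_u$, and $\perp$ always refers to this form. A subspace $T$ is isotropic if $T\subseteq T^\perp$, and Lagrangian if $T=T^\perp$. A uniform Clifford unitary acts on labels by a uniform symplectic map. We use four standard facts.

**(F1)** Witt's theorem: every injective form-preserving linear map from a subspace of $\mathcal P$ into $\mathcal P$ extends to a symplectic map.

**(F2)** An isotropic subspace $T$ of dimension $j$ on $N$ qubits, with signs for a basis, defines a code of $N-j$ logical qubits. Strings with labels in $T^\perp$ restrict, up to sign, to logical Pauli strings labelled by $T^\perp/T$.

**(F3)** Measuring an $N$-qubit stabilizer state with Lagrangian $L$ in the joint eigenbasis of a Lagrangian $M$ gives a uniform distribution on $2^{N-\dim(L\cap M)}$ outcomes.

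**(F4)** Consider a Lagrangian on $m+m$ qubits whose labels supported on the first half form a space of dimension $t$. A product of Clifford unitaries on the two halves maps it to the Lagrangian generated by $Z$ on $t$ qubits of each half and by $XX,ZZ$ on the remaining $m-t$ pairs [15].

The *deficit* of an $N$-qubit state is $\mathcal D(\omega)=N-S(\omega)$. It equals the relative entropy $D(\omega\|I/2^N)$, so it is convex and lies in $[0,N]$. For Hermitian $X,Y$, the Gibbs variational principle and the Golden–Thompson inequality read
$$\operatorname{tr}(\omega X)\le\mathcal D(\omega)\ln2+\ln\big(2^{-N}\operatorname{tr}e^X\big),\qquad\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y).\tag{S1}$$

The series $\kappa(x)=\frac1{\ln2}\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}$ and the value $\kappa(1)=1$ show that $\kappa$ is convex and increasing, with
$$x^2/(2\ln2)\le\kappa(x)\le x^2 .\tag{S2}$$

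**Lemma S1.** *If $\mathcal D(\sigma_+)\le s$ and $\mathcal D(\sigma_-)\le s$, then $\operatorname{tr}[H(\sigma_+-\sigma_-)]\le w(H)g(s)$.*

*Proof.* Put $\delta=\frac12\|\sigma_+-\sigma_-\|_1$. The left side is at most $w(H)\delta$. A uniform bit encoded in $\sigma_\pm$ can be guessed with error $(1-\delta)/2$. By the inequalities of Fano and Holevo,
$$\kappa(\delta)\le S\Big(\frac{\sigma_++\sigma_-}2\Big)-\frac{S(\sigma_+)+S(\sigma_-)}2\le s .$$
Hence $\delta\le g(s)$. ∎

## Supplementary Note 2: Proofs of Theorems 1 and 4

We first prove two lemmas and then derive the theorems from them.

**Lemma S2** (Entropy doubling). *Let $\Gamma_1\subsetneq\Gamma$ be subspaces of labels on $N$ qubits. For each $\gamma\in\Gamma\setminus\Gamma_1$, let $\omega_\gamma$ be a state commuting with $P_\gamma$, and let $\omega=\mathbb E_\gamma\,\omega_\gamma$ be their uniform average. Suppose $\operatorname{tr}(\omega P_u)=0$ for every nonzero $u\in\Gamma^\perp$. Then*
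$$2\mathcal D(\omega)\le\mathbb E_\gamma\,\mathcal D(\omega_\gamma).$$

*Proof.* Mixing each $\omega_\gamma$ with the same small amount of $I/2^N$ preserves the hypotheses. By continuity we may therefore assume $\omega>0$.

Put $X=\ln(2^N\omega)$. Since $\omega_\gamma$ commutes with $P_\gamma$, applying (S1) to $X+P_\gamma XP_\gamma$ gives
$$2\operatorname{tr}(\omega_\gamma X)\le\mathcal D(\omega_\gamma)\ln2+\ln\varphi(\gamma),\tag{S3}$$
where
$$\varphi(\gamma)=2^N\operatorname{tr}(\omega P_\gamma\omega P_\gamma)=\sum_u(-1)^{[u,\gamma]}\operatorname{tr}(\omega P_u)^2 .$$
The average of $\varphi$ over a subspace $\Gamma'$ is $\sum_{u\in\Gamma'^\perp}\operatorname{tr}(\omega P_u)^2$. This equals $1$ for $\Gamma$ and is at least $1$ for $\Gamma_1$. The average over $\Gamma\setminus\Gamma_1$ is therefore at most $1$, and Jensen's inequality gives $\mathbb E_\gamma\ln\varphi(\gamma)\le0$. Now average (S3) and use $\operatorname{tr}(\omega X)=\mathcal D(\omega)\ln2$. ∎

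Let $d=2^n$ and $|\Phi\rangle=d^{-1/2}\sum_x|x\rangle|x\rangle$. For a unitary $W$, write $|W\rangle=(I\otimes W)|\Phi\rangle$.

**Lemma S3** (Entropy of the Choi state). *Let $V$ be a uniform Clifford unitary, and let $\mathcal E$ be an event determined by $V$, of probability $\eta$. On $\mathcal E$, let $U\in\mathcal A_G$ be a unitary depending arbitrarily on $V$. Outside $\mathcal E$, let $U=P_v$ for an independent uniform $v\in G$. Put $J=\mathbb E\,|UV\rangle\langle UV|$. Then*
$$\mathcal D\big(pJ+(1-p)I/d^2\big)\le\eta\,k\,2^{k-2n}.$$
*The same holds with $VU$ in place of $UV$.*

*Proof.* The vector $|W^\dagger\rangle$ is obtained from $|W\rangle$ by swapping the registers and taking the complex conjugate. These operations preserve entropy, and $(VU)^\dagger=U^\dagger V^\dagger$. It therefore suffices to treat $UV$.

*Step 1: the surviving stabilizers.* Define the uniform symplectic map $f$ by $V^\dagger P_vV=\pm P_{f(v)}$. Since $P_u^{\mathsf T}=\pm P_u$, the vector $|V\rangle$ is an eigenvector of $P_{f(v)}\otimes P_v$. For $v\in G^\perp$, the string $P_v$ commutes with $U$. Thus $|UV\rangle$ is an eigenvector with the same eigenvalue.

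Let $r=2n-k$. Independently of $(V,U)$, draw a basis $v_1,\dots,v_r$ of $G^\perp$ as follows. Given $v_1,\dots,v_j$, choose $v_{j+1}=v\in G^\perp\setminus\langle v_1,\dots,v_j\rangle$ with probability proportional to
$$N_j(v)=\#\big\{v'\in\mathcal P\setminus\langle v_1,\dots,v_j\rangle:\ [v',v_i]=[v,v_i]\text{ for all }i\le j\big\}\ge1 .$$
Put $u_i=f(v_i)$, and let $\varepsilon_i$ be the eigenvalue of $P_{u_i}\otimes P_{v_i}$ on $|V\rangle$. Replacing $V$ by $VP_a$ preserves its distribution and the map $f$, and multiplies $\varepsilon_i$ by $(-1)^{[a,u_i]}$. Because the $u_i$ are linearly independent, the signs $\varepsilon_i$ are independent and uniform, and are independent of all the labels.

Let $\mathcal F_j$ denote the data $(u_i,v_i,\varepsilon_i)_{i\le j}$. These data define an isotropic space $T_j=\langle(u_i,v_i):i\le j\rangle$ and a code $Q_j$ with $2n-j$ logical qubits. Let $\tau_j$ be the maximally mixed state on $Q_j$, and put
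$$\omega_j=\mathbb E\big[\,|UV\rangle\langle UV|\ \big|\ \mathcal F_j\big],\qquad\omega_j^\theta=\theta\omega_j+(1-\theta)\tau_j\quad(0\le\theta\le1).$$
These states are supported on $Q_j$. Their deficit inside the code is
$$\mathcal D_j(\theta)=2n-j-S(\omega_j^\theta).$$
This function of $\theta$ is nonnegative, convex and zero at $0$, so it is nondecreasing.

*Step 2: the law of the next stabilizer.* Fix $j<r$ and condition on $\mathcal F_j$. Define
$$\begin{aligned}\tilde\Gamma&=T_j^\perp\cap(\mathcal P\oplus G^\perp),\\ \tilde\Gamma_1&=\{(u,v)\in\tilde\Gamma:v\in\langle v_1,\dots,v_j\rangle\},\\ \tilde\Gamma_2&=\{(u,v)\in\tilde\Gamma:u\in\langle u_1,\dots,u_j\rangle\}.\end{aligned}$$
All three contain $T_j$. Let $\Gamma,\Gamma_1,\Gamma_2$ be their images in the logical label space $T_j^\perp/T_j$.

Given $v_{j+1}=v$, fact (F1) shows that $u_{j+1}$ is uniform among the $u\notin\langle u_1,\dots,u_j\rangle$ with $[u,u_i]=[v,v_i]$ for all $i\le j$. Applying $f^{-1}$ shows that there are exactly $N_j(v)$ such $u$. By our choice of weights, $(u_{j+1},v_{j+1})$ is therefore uniform on $\tilde\Gamma\setminus(\tilde\Gamma_1\cup\tilde\Gamma_2)$. Consequently $Q_{j+1}$ is an eigenspace, with a uniform sign, of a logical string $P_\gamma$ with $\gamma$ uniform on $\Gamma\setminus(\Gamma_1\cup\Gamma_2)$.

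Next we bound the size of $\Gamma_2$. Since the $u_i$ are independent, $|\tilde\Gamma|=2^{r+2n-j}$. Moreover,
$$\tilde\Gamma_2=T_j\oplus\big(0\oplus(G+\langle v_1,\dots,v_j\rangle)^\perp\big).$$
Hence $|\Gamma_2|/|\Gamma|=2^{2j-r-e}$, where $e=\dim(G+\langle v_1,\dots,v_j\rangle)$. We always have $e\ge j$, and $e=k+j$ in the nondegenerate case. Thus
$$\frac{|\Gamma_2|}{|\Gamma|}\le\alpha_j:=\begin{cases}2^{j-2n}&\text{if }G\cap G^\perp=0,\\2^{j-r}&\text{otherwise.}\end{cases}$$
Let $\pi_j$ be the fraction of $\Gamma\setminus\Gamma_1$ lying outside $\Gamma_2$. The subspace inequality $|\Gamma_1\cap\Gamma_2|\ge|\Gamma_1||\Gamma_2|/|\Gamma|$ gives $\pi_j\ge1-\alpha_j$.

*Step 3: one doubling.* Define states on $Q_j$ by
$$\omega_\gamma=\begin{cases}\mathbb E[\omega_{j+1}^\theta\mid\mathcal F_j,\gamma]&\text{if }\gamma\in\Gamma\setminus(\Gamma_1\cup\Gamma_2),\\ \tau_j&\text{if }\gamma\in\Gamma_2\setminus\Gamma_1 .\end{cases}$$
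Each $\omega_\gamma$ commutes with $P_\gamma$. In the first case the two eigenspaces of $P_\gamma$ occur with probability $1/2$ each, which contributes one bit of entropy. Concavity of entropy within each eigenspace then gives
$$\mathcal D(\omega_\gamma)\le\mathbb E[\mathcal D_{j+1}(\theta)\mid\mathcal F_j,\gamma].$$
In the second case the deficit is zero. Since $\mathbb E[\tau_{j+1}\mid\mathcal F_j,\gamma]=\tau_j$, the uniform average of $\omega_\gamma$ over $\Gamma\setminus\Gamma_1$ is $\omega_j^{\pi_j\theta}$.

It remains to check the vanishing hypothesis of Lemma S2. We have $\tilde\Gamma^\perp=T_j+(0\oplus G)$. Every nonzero element of $\Gamma^\perp$ is therefore represented by $I\otimes P_v$ with $0\ne v\in G$. Its expectation in $\omega_j$ is zero, because every $|UV\rangle$ is maximally entangled. Its expectation in $\tau_j$ is zero, because it is a nontrivial logical string.

Lemma S2 and monotonicity now give
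$$2\mathcal D_j\big((1-\alpha_j)\theta\big)\le2\mathcal D_j(\pi_j\theta)\le\mathbb E[\mathcal D_{j+1}(\theta)\mid\mathcal F_j].\tag{S4}$$

*Step 4: iteration.* The numbers $\alpha_j$ are deterministic, so iterating (S4) yields
$$\mathcal D_0\Big(\prod_{j<r}(1-\alpha_j)\Big)\le2^{-r}\,\mathbb E\,\mathcal D_r(1).$$
In the nondegenerate case the product is at least $1-\sum_{j<r}2^{j-2n}\ge1-2^{-k}$. In every case it is at least $\prod_{i\ge1}(1-2^{-i})>1/4$. By monotonicity we may replace it by $p$.

The $2^k$ vectors $|P_vV\rangle$, $v\in G$, form an orthonormal basis of $Q_r$. Outside $\mathcal E$, the average over $U$ is therefore $\tau_r$. Convexity gives $\mathcal D_r(1)\le k\Pr[\mathcal E\mid\mathcal F_r]$, and so $\mathbb E\,\mathcal D_r(1)\le\eta k$. Since $\omega_0=J$, the lemma follows. ∎

**Proof of Theorem 4.** Take $U$ as in Lemma S3, and let $W=UV$ or $W=VU$. The channel
$$\Lambda(X)=p\,\mathbb E[WXW^\dagger]+(1-p)\operatorname{tr}(X)\,I/d$$
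has Choi state $pJ+(1-p)I/d^2$. Write $\rho=\sum_x\lambda_x|\psi_x\rangle\langle\psi_x|$ in a complete eigenbasis. Measure the first register of the Choi state in the complex conjugate basis. Data processing and Lemma S3 give
$$\frac1d\sum_x\mathcal D\big(\Lambda(|\psi_x\rangle\langle\psi_x|)\big)\le\eta\,k\,2^{k-2n}.$$
By convexity and $\lambda_x\le\|\rho\|_\infty$,
$$\mathcal D(\Lambda(\rho))\le\eta\,k\,2^{k-n}\|\rho\|_\infty .\tag{S5}$$
The case $\eta=1$ is (4). ∎

**Proof of Theorem 1 and inequality (2).** If $V_1$ is uniform Clifford, condition on $V_2$ and absorb it into $H$. Otherwise condition on $V_1$ and absorb it into $\rho$. Neither operation changes $w(H)$ or $\|\rho\|_\infty$.

Let $\Lambda_+$ and $\Lambda_-$ be the channels above for a maximizing and a minimizing gate on $\mathcal E$. Their contributions outside $\mathcal E$ agree. By (S5) and Lemma S1,
$$p\,\mathbb E[\Delta_{H,\rho}\mathbf 1_{\mathcal E}]=\operatorname{tr}\big[H(\Lambda_+(\rho)-\Lambda_-(\rho))\big]\le w(H)\,g(\eta s).\tag{S6}$$
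Taking $\eta=1$ proves (1).

For $\mathcal E=\{\Delta_{H,\rho}\ge\epsilon w(H)\}$, inequality (S6) gives $p\eta\epsilon\le\sqrt{2\eta s\ln2}$. As $p\ge3/4$, this implies $\eta\le3s/\epsilon^2$. Both bounds survive averaging over the unitary on which we conditioned. ∎

**Proof of Corollary 5.** Suppose $K_0$ is uniform, and condition on the other $K_i$. Moving them to the output side gives $\mathbf U=(K_L\cdots K_1)\,U\,K_0$, where $U$ is a product of Clifford conjugates of the $U_i$. These conjugates lie in an algebra $\mathcal A_G$ with $\dim G\le k$, and $G$ does not depend on $K_0$. The derivation of (S6) applies to $\mathcal A_G$, with $p\ge1/4$ and with $k2^{k-n}$ in place of $s$. If $K_L$ is uniform, move the other factors to the input side instead. ∎

## Supplementary Note 3: Proof of Theorem 2

Let $V_1,V_2$ be Clifford unitaries, let $\rho=|0^n\rangle\langle0^n|$, and let $G$ be the space of labels supported on $A$. Let $L$ be the Lagrangian of $\psi=V_1|0^n\rangle$, and let $M$ be the Lagrangian of the operators $V_2^\dagger Z_iV_2$. Put
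$$T=L\cap G^\perp,\qquad t=\dim\big(M\cap(T+G)\big),\qquad\ell=2^{n-2m}.$$

**Lemma S4** (Reachable outputs). *Suppose $L\cap G=0$ and $M\cap T=0$. Then the $X$-parts of the strings $V_2P_vV_2^\dagger$, $v\in T$, form a subgroup of $\mathbb F_2^n$ of order $\ell$. Its cosets can be indexed as $Y_{a,b,c}$, with $a,b\in\{0,1\}^t$ and $1\le c\le4^{m-t}$, so that the following holds. For every function $a\mapsto c(a)$, some $U_A$ makes the computational-basis distribution of $\mathbf U|0^n\rangle$ uniform on $\bigcup_aY_{a,a,c(a)}$.*

*Proof.* Since $T=(L+G)^\perp$, it has dimension $n-2m$. Its labels are supported on $B$. With the signs of $\psi$, it defines a code $\mathcal H_A\otimes\mathcal W$, where $\mathcal W$ has $m$ logical qubits.

The condition $L\cap G=0$ says that $\psi$ is maximally mixed on $A$. Hence the vectors $U_A\psi$ are exactly the maximally entangled vectors of $\mathcal H_A\otimes\mathcal W$.

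The space $M'=M\cap T^\perp=(M+T)^\perp$ has dimension $2m$ and meets $T$ trivially. It is thus a Lagrangian of logical labels, and determines a basis of $4^m$ joint eigenvectors $e$ in the code. Each $e$ is a stabilizer state with Lagrangian $T+M'$, and $(T+M')\cap M=M'$.

By (F3), $V_2e$ has a uniform computational-basis distribution on $\ell$ strings. Different basis vectors have different eigenvalues on $M'$, so these supports are disjoint. Each support is invariant under translation by the $X$-parts in the statement. These are distinct because $M\cap T=0$, so the supports are exactly their cosets.

Since $T+G\subseteq T^\perp$, the logical Lagrangian meets the labels of $A$ in dimension $t$. By (F4), up to phases and unitaries on $\mathcal H_A$ and $\mathcal W$, the basis is
$$e_{a,b,c}=|a\rangle|b\rangle|\beta_c\rangle .$$
Here $a$ occupies $t$ qubits of $A$, $b$ occupies $t$ qubits of $\mathcal W$, and $\beta_c$ runs over the Bell basis of the other $m-t$ pairs.

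Let $Y_{a,b,c}$ be the support of $V_2e_{a,b,c}$. The vector $2^{-t/2}\sum_ae_{a,a,c(a)}$ is maximally entangled, so it is reachable. Its output distribution is the one claimed. ∎

**Lemma S5.** *Let $\ell\ge m/4$ be an integer, and put $x=g(2m/\ell)$. Let $\mu$ be the expected maximum of $4^{m-\lfloor\sqrt m\rfloor}$ independent variables, each the mean of $\ell$ independent uniform signs. Then $\mu\ge(1-o(1))x$ as $m\to\infty$, uniformly in $\ell$.*

*Proof.* We have $\ell\kappa(x)=\min\{2m,\ell\}$. By (S2), $\ell x^2\ge m/4$.

Fix $0<\epsilon<1/2$, and let $E$ be the event that a mean of $\ell$ signs is at least $(1-2\epsilon)x$. Let $\mathbb P$ be the uniform law of the signs. Let $\mathbb Q$ be the product law in which each sign has mean $(1-\epsilon)x$.

Chebyshev's inequality gives $\mathbb Q(E)\ge1-4/(m\epsilon^2)$. Data processing and convexity of $\kappa$ give
$$\mathbb Q(E)\log_2\frac1{\mathbb P(E)}-1\le D(\mathbb Q\|\mathbb P)=\ell\,\kappa((1-\epsilon)x)\le2m(1-\epsilon).$$
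Thus $4^{m-\lfloor\sqrt m\rfloor}\mathbb P(E)\to\infty$ uniformly in $\ell$. The maximum is therefore at least $(1-2\epsilon)x$ with probability $1-o(1)$.

The expected negative part of the maximum is at most that of a single mean, which is at most $\ell^{-1/2}\le2x/\sqrt m$. Hence $\mu\ge(1-2\epsilon-o(1))x$, and $\epsilon$ was arbitrary. ∎

**Proof of Theorem 2.** Put $s_m=2m2^{2m-n}$. If $s_m>8$, restrict the gate to $m'$ qubits of $A$, where $m'$ is the least integer with $s_{m'}\ge1$. For large $m$ we have $m'\ge m/3$ and $s_{m'}\le8$, and also $g(s_{m'})=g(s_m)=1$. Restricting the gate cannot increase the range. We may therefore assume $s_m\le8$, so that $\ell=2m/s_m\ge m/4$.

The Lagrangians $L$ and $M$ are independent. Each contains a given nonzero label with probability $1/(2^n+1)$. Thus $\Pr[L\cap G\ne0]\le1/\ell\le4/m$.

Given any $L$ with $L\cap G=0$, we have $\dim T=n-2m$ and $\dim(T+G)=n$. It follows that
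$$\Pr[M\cap T\ne0]\le4^{-m},\qquad\mathbb E[2^t]\le2 .$$
With probability $1-o(1)$, the hypotheses of Lemma S4 therefore hold and $t\le\sqrt m$.

Fix such $V_1,V_2$, and choose the diagonal entries of $H$ as independent uniform signs. By Lemma S4, the cost can be made equal to the average, over $a$, of the mean of $H$ on $Y_{a,a,c(a)}$. For each $a$ there are $4^{m-t}$ independent block means to choose from. Taking the largest for every $a$, and then the smallest, gives $\mathbb E_H[\Delta_{H,\rho}]\ge2\mu$.

Average over $V_1,V_2$ and exchange the expectations. By Lemma S5, some fixed $H$ satisfies
$$\mathbb E_{V_1,V_2}[\Delta_{H,\rho}]\ge2(1-o(1))\,g(s_m).$$
Since $w(H)\le2$, this proves (3). ∎

## Supplementary Note 4: Proof of Proposition 3

The construction follows the idea of building Kakeya sets from quadratic polynomials; see [12]. An analogous failure of linear hashing over large fields appears in [8].

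**Proof of Proposition 3.** Label Pauli strings by $(\xi,\zeta)\in\mathbb F_q^3\oplus\mathbb F_q^3$, acting up to phase as
$$|\mathbf x\rangle\mapsto(-1)^{\operatorname{Tr}(\zeta\cdot\mathbf x)}|\mathbf x+\xi\rangle .$$
The binary symplectic form is the trace of the symplectic form over $\mathbb F_q$. A subgroup of the Clifford group that contains the Pauli strings and is transitive on nonzero labels is an exact 2-design [16]. This applies to $\mathcal C_q$.

We keep the notation of Supplementary Note 3. Now $L$, $M$, $G$ and $G^\perp$ are $\mathbb F_q$-subspaces. By transitivity, each of $L$ and $M$ contains a given one-dimensional $\mathbb F_q$-subspace with probability $1/(q^3+1)$. We exclude three events.

1. The space $G$ has $q+1$ one-dimensional subspaces, so $\Pr[L\cap G\ne0]\le1/q$. Outside this event, $T$ is one-dimensional over $\mathbb F_q$.
2. The space $T+G$ then has $q^2+q+1$ one-dimensional subspaces, so $\Pr[M\cap(T+G)\ne0]\le2/q$.
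3. The image of $T$ under $V_2$ is a uniform one-dimensional subspace $\mathbb F_q(\xi,\zeta)$. The event $\xi_1=\xi_2=0$ has probability $(q^4-1)/(q^6-1)\le1/q$.

With probability at least $1-4/q$, none of these events occurs. Lemma S4 then applies with $t=0$. For every affine line in $\mathbb F_q^3$ with direction $\xi$, some $U_A$ makes the output uniform on that line.

Squaring is bijective on $\mathbb F_q$, and $\operatorname{Tr}(a^2)=\operatorname{Tr}(a)$. At the point $(x,y,z)+\lambda\xi$, the exponent defining $H$ therefore equals
$$\operatorname{Tr}(xy+z)+\operatorname{Tr}\Big(\lambda\big(x\xi_2+y\xi_1+\xi_3+\sqrt{\xi_1\xi_2}\big)\Big).$$
Since $(\xi_1,\xi_2)\ne(0,0)$, we can choose $x,y$ so that the coefficient of $\lambda$ vanishes. The observable is then constant on the line, and the choice of $z$ gives either sign. Both costs $+1$ and $-1$ are reached, so $\Delta_{H,\rho}=2=w(H)$. ∎
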